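\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Vol}{\overline{V}_T}
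\DeclareMathOperator{\dev}{dev}
\DeclareMathOperator{\dtv}{d_{TV}}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\KL}{KL}

\title{Adaptive Conformal Inference at Nearly the Batch Rate,\\
for Every Class of Prediction Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive conformal inference [ACI] asks for prediction sets that miss at most
a fraction $\alpha$ of the outcomes, whatever the data.
\citet{PS25} showed, for a finite family of nested intervals, that this
requirement is compatible with an asymptotic ``best of many worlds''
guarantee on efficiency. We determine the price of such a guarantee for an
arbitrary class of prediction sets in a space of finite volume.
Under a mild normalization of the class, the minimax excess volume after $T$
rounds equals, up to universal constants, $(\alpha T)^{-1/2}$ plus the expected
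amount by which the class overfits $\alpha T$ points drawn uniformly at random.
Up to a factor $\log(\alpha T)$, the same quantity is the minimax excess volume
of batch conformal inference with $T$ i.i.d.\ observations.
Thus, class by class, validity on all sequences and adaptation to all worlds
are almost free. In particular, the Littlestone dimension plays no role:
every class of Vapnik--Chervonenkis dimension $d$ admits the rate
$\sqrt{d/(\alpha T)}$, even against adaptive opponents playing Dirac masses.
The optimal strategy outputs the union of the near-maximizers of an
excess-mass criterion perturbed by a Poisson process.
\end{abstract}

\section{Introduction}

Conformal inference \citep{VGS05} turns a batch of exchangeable observations
into a set that contains the next observation with probability at least
$1-\alpha$. Adaptive conformal inference [ACI], due to \citet{GC21}, dispenses
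with exchangeability. Sets are issued one after the other and must miss at most
a fraction $\alpha$ of the outcomes, on every sequence. This property,
\emph{validity}, is easy to obtain alone. The difficulty is to combine it
with \emph{efficiency}, that is, with a small average volume.

\citet{PS25} proposed a demanding notion of efficiency. Call \emph{world} a
convex set $Q$ of distributions, and say that the data come from this world if
the conditional distribution of each outcome given the past lies in $Q$.
A strategy is ``best of many worlds'' if it is always valid and if, without
knowing $Q$, it matches the smallest valid set for the least favorable
distribution in $Q$. They obtain such a strategy by reducing ACI to a finite
game. The reduction needs a finite family of nested intervals, fixed in advance
by a conformity score. The guarantee is asymptotic, and they ask for optimal
rates.

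The underlying question is how much harder many worlds are than the single
world of i.i.d.\ data. It matters most when the shape of the sets has to be
learned, as with multivariate or multimodal outcomes, for which one would like
to compete with ellipsoids, unions of boxes, or convex sets. Online
classification suggests a large gap. Coverage is a $0$--$1$ loss, the opponent
may be fully adversarial within a world, and all these classes have infinite
Littlestone dimension. We show that the gap is at most a logarithmic factor,
for every class.

\subsection{Related Works}

\paragraph{Efficiency in ACI.}
\citet{Z22} quantify the extra length of the original ACI algorithm in
stochastic settings. More recently, \citet{GBM26} and \citet{L26} study what a
pathwise coverage constraint costs on stochastic data.
\citet{S25} competes with the shortest subinterval of $[0,1]$ that is valid in
hindsight, and proves that this benchmark is out of reach on arbitrary
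sequences. The benchmark of \citet{PS25}, which we adopt, escapes this
impossibility because it accounts for all the distributions that the opponent
may use, and not only for their average.

\paragraph{Approachability and long-term constraints.}
Opponents restricted to an unknown set come from \citet{BMS14}, whose
strategy responds to calibrated forecasts. \citet{M26} obtain the rates
$T^{-1/4}$ and $T^{-1/3}$ without calibration. Both works deal with games of
finite dimension. Our control of validity through a Lagrange multiplier is a
variant of the virtual queues used for long-term constraints \citep{YNW17}.
Combined with exponential weights, that standard technique handles finite
classes, hence also classes with small bracketing numbers. It gives no rate for
general Vapnik--Chervonenkis [VC] classes, whose bracketing numbers are finite
\citep{AN12} but may grow arbitrarily fast \citep{vH13}.

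\paragraph{Sets of minimal volume.}
For i.i.d.\ data, small sets of prescribed mass are estimated by maximizing an
excess mass \citep{H87,P95} or by empirical risk minimization \citep{SN06}.
Conformal versions are due to \citet{LRW13} and to \citet{G25}. The latter
prove that no distribution-free procedure competes with all measurable sets,
and that restricting to a VC class removes this obstacle. Our batch lower
bound is a class-by-class, quantitative counterpart of their impossibility
result.

\paragraph{Online learning beyond the Littlestone dimension.}
Adversarial online classification is governed by the Littlestone dimension
\citep{L88,BPS09}. The VC dimension suffices if the opponent must use bounded
densities \citep{HRS21,B22}, or if the learner may abstain for free on points
injected into an i.i.d.\ stream of known distribution \citep{GHMS23}.
We impose no such restriction. Our strategy uses the random playouts of
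\citet{RSS12}. Poisson numbers of fictitious points were used against smoothed
opponents by \citet{HHSY22}, which is the closest precedent on the
algorithmic side.

\subsection{Contributions and Outline}

The main result, Theorem~\ref{th:main}, has two halves.

\paragraph{(i) A strategy for arbitrary classes.}
We give a strategy that is exactly valid at all times and on all sequences. Its
excess volume is controlled, in all worlds at once, by a classical quantity
that involves only i.i.d.\ uniform points.

\paragraph{(ii) Matching lower bounds for every class.}
This quantity cannot be improved online by more than a universal constant.
It cannot be improved by more than a logarithm even in the batch i.i.d.\
setting.

\medskip
Section~\ref{sec:setting} defines the two settings and states the main result.
Sections~\ref{sec:upper} and~\ref{sec:lower} present its two halves, and
Section~\ref{sec:examples} works out examples. Proofs are in the appendices.

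\paragraph{Notation.}
We write $[m]=\{1,\ldots,m\}$ and $x_+=\max\{x,0\}$. The Dirac mass at $y$ is
$\delta_y$, the integral of $f$ under a measure $\nu$ is $\nu(f)$, and $\dtv$
is the total variation distance. A Poisson process with intensity $s\mu$, where
$\mu$ is a probability measure, is the sum of the Dirac masses at $M$ i.i.d.\
points drawn from $\mu$, with $M$ an independent Poisson variable of mean $s$.
The letter $\kappa$ stands for a universal positive constant that may change
from line to line.

\section{Conformal Inference with an Arbitrary Class of Sets}
\label{sec:setting}

Outcomes lie in a standard Borel space $\Y$ equipped with a known probability
measure $\mu$, the normalized volume. In regression, one should think of the
outcomes as the residuals of a point predictor, which may be retrained over
time. We fix a countable class $\cC$ of measurable subsets of $\Y$, with
$\Y\in\cC$. Let $\cH$ be the set of mixtures $h=\sum_{C\in\cC}p_C\ind_C$, where
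$p$ is a distribution over $\cC$. Such an $h$ describes a randomized prediction
set, with expected volume $\mu(h)$ and with coverage $q(h)$ under a
distribution $q$. The smallest valid volume under $q$ is
\[
\ell_\alpha(q)=\inf\bigl\{\mu(h):\ h\in\cH,\ q(h)\geq 1-\alpha\bigr\}.
\]
It is at most the volume of any $C\in\cC$ with $q(C)\geq1-\alpha$.

\begin{remark}
Countability only serves to avoid questions of measurability. If every set of a
larger class is a pointwise limit of sets of $\cC$, then all the quantities
below are the same for the two classes. The uncountable classes of
Section~\ref{sec:examples} are of this kind.
\end{remark}

The following normalization is used for the lower bounds only.

\begin{assumption}\label{ass}
(a) There is a point $o\in\Y$ with $\mu(\{o\})=0$ such that $\{o\}\in\cC$ and
such that all the sets of $\cC$ contain $o$.
(b) All the sets of $\cC$ other than $\Y$ have volume at most $1/2$.
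\end{assumption}

Part (a) says that a prediction set contains the point prediction, that is, the
zero residual. Part (b) says that the ambient space leaves some room. Any class
is brought to this form by doubling the ambient space and adjoining a point of
null volume.

\subsection{Batch Setting}

A batch procedure maps $T$ observations to a set $A\subseteq\Y$, possibly at
random. The set $A$ need not belong to $\cC$. (Random sets are always jointly
measurable.) The procedure is \emph{valid} if $\E_q[q(A)]\geq1-\alpha$ for all
$q$, where $\E_q$ refers to i.i.d.\ observations drawn from $q$. This is the
usual marginal guarantee of conformal inference. The minimax excess volume is
\[
B_T=\inf_{\text{valid procedures}}\ \sup_q\
\Bigl\{\E_q[\mu(A)]-\ell_\alpha(q)\Bigr\}.
\]

\subsection{Online Setting}

At round $t\in[T]$, the learner picks a set $A_t\subseteq\Y$ and the opponent
simultaneously picks $y_t\in\Y$, which is then revealed. Formally, there is a
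filtration $(\cF_t)_{t\geq0}$ such that $\cF_t$ contains the outcomes and the
learner's random draws up to round $t$. The fresh randomness used by the learner
at round $t$ is independent of $(\cF_{t-1},y_t)$. We set $\cF_t=\cF_0$ for
$t<0$. A strategy is \emph{valid} if, against every opponent, almost surely,
\[
\sum_{t=1}^T\ind_{y_t\notin A_t}\leq\alpha T.
\]
Its average volume is $\Vol=\frac1T\sum_{t=1}^T\mu(A_t)$.

\begin{definition}[worlds and target volumes]
A \emph{world} is a non-empty set $Q$ of distributions on $\Y$ that is stable
under mixtures: the mean of any random element of $Q$ belongs to $Q$. An
opponent is \emph{$Q$--restricted} if $\Law(y_t\mid\cF_{t-1})\in Q$ almost
surely, for all $t$. The \emph{target volume} of $Q$ is
$\ell_\alpha(Q)=\sup_{q\in Q}\ell_\alpha(q)$.
\end{definition}

Singletons, total variation balls, and sets defined by linear inequalities are
worlds. So is the set of all distributions supported on a given $C\in\cC$, in
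which the opponent picks arbitrary points of $C$. No valid strategy with values
in $\cC$ can guarantee less than $\ell_\alpha(Q)$, even if it knows $Q$: against
i.i.d.\ outcomes drawn from $q\in Q$, its average set is an element of $\cH$
with coverage at least $1-\alpha$.

\begin{example}\label{ex:PS}
Let $\Y=[-L,L]$ and let $\cC$ be the nested intervals given by a calibration
set. This is the game of \citet{PS25}. A convex restriction on their finite set
of opponent's actions defines a world $Q$, and $2L\,\ell_\alpha(Q)$ is at most
their target length.
\end{example}

The price of being best of many worlds is
\[
R_T=\inf_{\text{valid strategies}}\ \sup_{\text{worlds }Q}\
\sup_{Q\text{--restricted opponents}}\Bigl\{\E[\Vol]-\ell_\alpha(Q)\Bigr\}.
\]

\subsection{The Two Settings Have Nearly the Same Rate}

Running a valid strategy on an i.i.d.\ sample and returning $A_t$ for a uniform
$t\in[T]$ defines a valid batch procedure. Therefore $B_T\leq R_T$.
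To state the converse, let $Z_1,Z_2,\ldots$ be i.i.d.\ with distribution $\mu$,
let $P_m=\frac1m\sum_{i\leq m}\delta_{Z_i}$, and set
\[
\dev(m)=\E\Bigl[\sup_{C\in\cC}\bigl\{P_m(C)-\mu(C)\bigr\}\Bigr],
\qquad\qquad
r(n)=\dev\bigl(\lceil n\rceil\bigr)+\frac1{\sqrt n}\,.
\]
The deviation $\dev(m)$ is one-sided and involves no distribution other than
the volume. It measures how much the class overfits pure noise.

\begin{theorem}[main result]\label{th:main}
For every class satisfying Assumption~\ref{ass}, every $\alpha\in(0,1/4]$ and
every $T\geq3/\alpha$,
\[
\frac{r(\alpha T)}{150}\leq R_T\leq4\,r(\alpha T)
\qquad\text{and}\qquad
B_T\leq R_T\leq\kappa\log(\alpha T)\,B_T.
\]
Moreover, for fixed $\alpha$, the three convergences $R_T\to0$, $B_T\to0$ and
$\dev(m)\to0$ are equivalent.
\end{theorem}

This theorem is the conjunction of Theorems~\ref{th:upper},
\ref{th:lower-online} and~\ref{th:lower-batch} below.
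From now on, $n=\alpha T$ denotes the number of misses allowed.

\section{First Contribution: A Strategy Based on Poisson Playouts}
\label{sec:upper}

We start with the intuition. Suppose that covering an outcome earns~$1$ and
that volume costs $\alpha$ per unit. Wherever the opponent puts a density
larger than $\alpha$, the learner covers at a profit, and no set of $\cC$ does
better there. So the opponent gains nothing by concentrating its play. Adding
points can only help the best set of $\cC$, so the opponent may as well use the
density $\alpha$ everywhere. The worst possible future should thus be a Poisson
process with intensity proportional to $\mu$.

\subsection{Strategy PP-ACI: Poisson Playout Adaptive Conformal Inference}

The excess mass of a finite measure $S$ on $\Y$ is
\[
\Phi(S)=\sup_{C\in\cC}\bigl\{S(C)-n\mu(C)\bigr\}.
\]
The strategy maintains a weighted sample $S_t$, a random clock $\sigma_t$, and
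a credit $K_t$ of unused misses. The credit acts through the two functions
\[
g(x)=\min\Bigl\{1,\ \frac{(x-1)_+}{\sqrt n}\Bigr\}
\qquad\text{and}\qquad
\psi(x)=1-g\bigl(x-\sqrt n\bigr).
\]
The function $\psi$ is a Lagrange multiplier, which decreases to $0$ as the
credit grows. The function $g$ is a safeguard, which acts only when $\psi=1$.

\begin{algorithm}[t]
\caption{Poisson Playout Adaptive Conformal Inference [PP-ACI]}
\label{algo}
\textbf{Inputs:} level $\alpha$, horizon $T$, class $\cC$, volume $\mu$.\\
\textbf{Initialization:} $S_0=0$, $\sigma_0=0$, $K_0=0$.\\
\textbf{For $t=1,\ldots,T$:}
\begin{enumerate}
\item Draw an exponential variable $\tau_t$ with mean $\alpha$, and set
$\sigma_t=\sigma_{t-1}+\tau_t$.
\item If $\sigma_t\geq n$, set $G_t=\Y$. Otherwise, draw a Poisson process $N_t$
with intensity $(n-\sigma_t)\mu$ and a uniform variable $U_t$ on $[0,1]$, and set
\[
G_t=\bigl\{y\in\Y:\ \Phi(S_{t-1}+N_t+\delta_y)-\Phi(S_{t-1}+N_t)>U_t\bigr\}.
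\]
\item Output $A_t=G_t$ with probability $g(K_{t-1})$, and $A_t=\Y$ otherwise.
\item Observe $y_t$. With $w_t=g(K_{t-1})\,\psi(K_{t-1})$, set
\[
S_t=S_{t-1}+w_t\delta_{y_t}\qquad\text{and}\qquad
K_t=K_{t-1}+\alpha-\ind_{y_t\notin A_t}.
\]
\end{enumerate}
\end{algorithm}

Step~2 of Algorithm~\ref{algo} resembles full conformal prediction: a candidate
$y$ is added to the data, and it is kept if it raises the excess mass enough.
Testing a candidate takes two calls to a batch optimizer over $\cC$.
Equivalently, $G_t$ is the union of all the sets of $\cC$ whose perturbed
criterion is less than $1-U_t$ below the supremum.

\subsection{Validity and Efficiency Guarantees}

We prove the guarantee under a weaker form of restriction, which allows for a
lag and for approximation errors. An opponent is
\emph{$(Q,k,\eta)$--restricted}, where $k\geq1$ and $\eta\geq0$, if there are
$\cF_{t-k}$--measurable distributions $q_t\in Q$ such that
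\[
\frac1T\sum_{t=1}^T\E\Bigl[\dtv\bigl(\Law(y_t\mid\cF_{t-k}),\,q_t\bigr)\Bigr]
\leq\eta.
\]
A $Q$--restricted opponent is $(Q,1,0)$--restricted.

\begin{theorem}\label{th:upper}
Let $\alpha\in(0,1)$ and $n=\alpha T\geq1$. The PP-ACI strategy has the
following properties.
\begin{enumerate}
\item[(i)] On every sequence and for all $t\in[T]$, we have
$\sum_{s\leq t}\ind_{y_s\notin A_s}\leq\alpha t$.
\item[(ii)] Against every opponent,
\[
\E[\Vol]\leq\E\Biggl[\inf_{C\in\cC}\Bigl\{\mu(C)
+\frac1n\sum_{t=1}^Tw_t\bigl(\ind_{y_t\notin C}-\alpha\bigr)\Bigr\}\Biggr]
+4\,r(n).
\]
\item[(iii)] For every world $Q$ and every $(Q,k,\eta)$--restricted opponent,
\[
\E[\Vol]\leq\ell_\alpha(Q)+4\,r(n)+\frac{2(k-1)}{\sqrt n}+\frac\eta\alpha\,.
\]
\end{enumerate}
\end{theorem}

The strategy does not depend on $Q$, $k$ or $\eta$. Restarting it gives an
almost-sure statement under a Ces\`aro restriction, in the form considered by
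\citet{PS25}.

\begin{corollary}\label{cor:as}
Run PP-ACI afresh on consecutive blocks of lengths $1,2,3,\ldots$ Then (i) holds
for all $t\geq1$. If $\dev(m)\to0$, then for every world $Q$ and all
$\cF_{t-1}$--measurable $q_t\in Q$,
\[
\frac1T\sum_{t=1}^T\dtv\bigl(\Law(y_t\mid\cF_{t-1}),q_t\bigr)\to0\ \ \text{a.s.}
\qquad\text{implies}\qquad
\limsup_{T\to\infty}\Vol\leq\ell_\alpha(Q)\ \ \text{a.s.}
\]
\end{corollary}

Taking unions in Step~2 is essential. Strategies that output elements of $\cC$,
such as best responses to calibrated forecasts, fail in general.

\begin{proposition}\label{prop:proper}
There is a VC class such that, for every $T$, every valid strategy with values
in $\cC$ has $\E[\Vol]\geq1-2\alpha$ against some $Q$--restricted opponent with
$\ell_\alpha(Q)=0$.
\end{proposition}

These three results are proved in Appendix~\ref{app:upper}.

\section{Second Contribution: Lower Bounds for Every Class}
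\label{sec:lower}

Both results of this section hold under Assumption~\ref{ass}, for
$\alpha\leq1/4$ and $n=\alpha T\geq3$.

\begin{theorem}[online setting]\label{th:lower-online}
We have $R_T\geq r(n)/150$.
\end{theorem}

In the proof (Appendix~\ref{app:online}), the opponent secretly draws uniform
points and finds the set of $\cC$ that overfits them the most. This set defines
a world whose target volume is unusually small. The opponent then reveals the
points in random order, at a pace that keeps it inside that world. The learner
can hardly tell these data from pure noise.

\begin{theorem}[batch setting]\label{th:lower-batch}
We have $r(n)\leq\kappa\,B_T\log n$ and
$\lim_{m\to\infty}\dev(m)\leq\kappa\bigl(\sqrt{B_T}+n^{-1/2}\bigr)$.
\end{theorem}

The previous construction does not give this bound, because i.i.d.\ sampling
repeats points and a procedure can memorize them at no cost in volume. The proof
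(Appendix~\ref{app:batch}) goes in the opposite direction. A class can overfit
for two reasons: it contains many well-separated sets, or sets that differ by a
small volume can differ by many sample points. We show that an efficient batch
procedure rules out both.

\section{Examples of Rates and of Target Volumes}
\label{sec:examples}

\subsection{Rates, Depending on the Class}

A class of VC dimension $d\geq1$ satisfies $\dev(m)\leq\kappa\sqrt{d/m}$
\citep[Theorem~8.3.23]{V18}. Theorem~\ref{th:upper} thus gives the following
bound, without Assumption~\ref{ass}.

\begin{corollary}[VC classes]
If $\cC$ has VC dimension at most $d$, where $d\geq1$, and if $\alpha T\geq1$,
then $R_T\leq\kappa\sqrt{d/(\alpha T)}$.
\end{corollary}

Nested families, as in Example~\ref{ex:PS}, have $d=1$. Ellipsoids of $\R^p$
have $d=O(p^2)$. The next corollary, proved in Appendix~\ref{app:examples},
gives sharp rates in a parametric and in a nonparametric case.

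\begin{corollary}\label{cor:sharp}
Let $\alpha\leq1/4$ and $\alpha T\geq3$. Let $\Y$ be a cube of $\R^p$ with
center $o$ and normalized Lebesgue measure, and let $\Y_0$ be the concentric
cube of volume $1/2$. Each class below is completed with $\Y$.
\begin{enumerate}
\item[(a)] For $p=1$ and the unions of $\{o\}$ with at most $k$ closed
subintervals of $\Y_0$, where $1\leq k\leq\alpha T/3$, the rate $R_T$ is of
order $\sqrt{k/(\alpha T)}$.
\item[(b)] For the closed convex subsets of $\Y_0$ containing $o$, the rate
$R_T$ is of order $(\alpha T)^{-1/2}$ if $p=2$ and $(\alpha T)^{-2/(p+1)}$ if
$p\geq4$, with constants depending on $p$.
\end{enumerate}
\end{corollary}

For comparison, the usual analysis of exponential weights on a discretization
of the convex sets leads only to the exponent $2/(p+3)$.

\subsection{Targets, Depending on the Degree of Stochasticity}

\paragraph{Shifts.}
With i.i.d.\ outcomes drawn from any $q$, the target is $\ell_\alpha(q)$. If the
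conditional distributions move adaptively within a total variation ball of
unknown center and radius, the target is the largest value of $\ell_\alpha$ on
this ball.

\paragraph{Time series.}
Let the outcomes form a stationary process, independent of the learner's draws,
with marginal $q$ and $\beta$--mixing coefficients $\beta(k)$. This opponent is
$(\{q\},k,\beta(k))$--restricted for all $k$. Under geometric mixing, taking $k$
of order $\log T$ gives
\[
\E[\Vol]\leq\ell_\alpha(q)+4\,r(\alpha T)+O\bigl(\log T/\sqrt{\alpha T}\bigr).
\]
The dependence between consecutive outcomes need not be small.

\paragraph{Arbitrary sequences.}
Since $w_t\in[0,1]$, Theorem~\ref{th:upper}(ii) gives, on every fixed sequence
and for every $C\in\cC$ that misses a fraction $\gamma$ of it,
$\E[\Vol]\leq\mu(C)+\gamma/\alpha+4\,r(\alpha T)$.

\paragraph{Shapes that depend on covariates.}
Suppose that each covariate $x_t$ is drawn independently of the past from a
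known distribution $\nu$, and that the opponent picks $y_t$ after seeing $x_t$.
Run PP-ACI on the pairs $(x_t,y_t)$, with the volume $\nu\otimes\mu$, and output
the section of $A_t$ at $x_t$. The expected volume of this section is
$\E[(\nu\otimes\mu)(A_t)]$. Hence Theorem~\ref{th:upper} applies to any class of
set-valued rules, identified with their graphs.

\section{Discussion and Future Work}

For every class of prediction sets, one i.i.d.\ world is as hard, up to a
logarithm, as all worlds together under an adversarial validity constraint.
The reason is an asymmetry absent from classification: the opponent chooses the
points to be covered, while the cost of covering is a known measure.

\paragraph{Limitations and open questions.}
Validity is meant in the long-run sense, and PP-ACI makes no promise on the
coverage at a given round. The excess volume is additive and measured relative
to the ambient space. Multiplicative bounds would be more informative when the
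target volume is tiny. We do not know the smallest factor that can replace
$\log(\alpha T)$ in Theorem~\ref{th:main}.

Finally, the equivalence does not extend to shapes that depend on adversarial
covariates. Consider the rules that predict one half of $\Y$ or the other
according to a threshold on $x$. A binary search on $x$ makes the outcomes
uniform for the learner, although one rule covers them all. Finding the right
complexity in that setting is open.

\appendix
\section*{Outline of the Appendices}

Appendix~\ref{app:upper} analyzes PP-ACI. Appendices~\ref{app:online}
and~\ref{app:batch} prove the online and batch lower bounds.
Appendix~\ref{app:examples} computes the rates of the examples.

\section{Proofs for Section~\ref{sec:upper}}
\label{app:upper}

\subsection{Two Lemmas}

\begin{lemma}\label{lm:mono}
The sequence $\dev(m)$ is non-negative and non-increasing, and $m\dev(m)$ is
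non-decreasing. If $N$ is a Poisson process with intensity $n\mu$ and $n\geq1$,
then $\E[\Phi(N)]\leq3n\dev(\lceil n\rceil)+\sqrt n/2$.
\end{lemma}

\begin{proof}
Non-negativity holds because $\Y\in\cC$. The measure $P_{m+1}$ is the average of
the $m+1$ leave-one-out empirical measures. The measure $m(P_m-\mu)$ is the
conditional expectation of $(m+1)(P_{m+1}-\mu)$ given $Z_1,\ldots,Z_m$. Both
monotonicity claims then follow from the convexity of the supremum.

Let $M$ be the number of points of $N$ and $m=\lceil n\rceil\leq2n$. With the
convention $0\cdot\dev(0)=0$,
\[
\E[\Phi(N)\mid M]\leq M\dev(M)+(M-n)_+\leq(m+M)\dev(m)+(M-n)_+ .
\]
It remains to use $\E[M]=n$ and $\E[(M-n)_+]=\E|M-n|/2\leq\sqrt n/2$.
\end{proof}

The next lemma is the core of the analysis. It bounds an adversarial regret by
the excess mass of a Poisson process.

\begin{lemma}\label{lm:playout}
Against every opponent, with $N$ as in Lemma~\ref{lm:mono},
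\[
\E\Biggl[\Phi(S_T)-\sum_{t=1}^T
\bigl(w_t\ind_{y_t\in G_t}-\alpha\mu(G_t)\bigr)\Biggr]
\leq\E[\Phi(N)]+\frac{\sqrt n}{2}\,.
\]
\end{lemma}

\begin{proof}
Let $N^{(s)}$ denote a Poisson process with intensity $s\mu$. For a finite
measure $S$ and $u\geq0$, define
\[
F(S,u)=\begin{cases}\E\bigl[\Phi(S+N^{(n-u)})\bigr]&\text{if }u<n,\\
\Phi(S)-(u-n)&\text{if }u\geq n,\end{cases}
\qquad
f_{S,u}(y)=\begin{cases}F(S+\delta_y,u)-F(S,u)&\text{if }u<n,\\
1&\text{if }u\geq n.\end{cases}
\]
Adding a Dirac mass increases $\Phi$ by an amount in $[0,1]$. Hence, given
$\cF_{t-1}$, $y_t$ and $\tau_t$, a point $y$ belongs to $G_t$ with probability
exactly $f_{S_{t-1},\sigma_t}(y)$.

\emph{Step 1: the clock pays for the volume.}
Let $a_j=\E[\Phi(S+\delta_{Z_1}+\cdots+\delta_{Z_j})]$, so that
$0\leq a_{j+1}-a_j\leq1$. Differentiating term by term,
\[
\frac{d}{ds}\E\bigl[\Phi(S+N^{(s)})\bigr]
=\frac{d}{ds}\sum_{j\geq0}e^{-s}\frac{s^j}{j!}\,a_j
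=\sum_{j\geq0}e^{-s}\frac{s^j}{j!}\,(a_{j+1}-a_j)=\mu(f_{S,n-s})
\]
for $0<s\leq n$. So $u\mapsto F(S,u)$ is continuous, with derivative
$-\mu(f_{S,u})$ for $u<n$. The same formula holds for $u>n$ by definition.
For every bounded measurable $\varphi$,
\[
\E\Bigl[\int_0^{\tau_t}\varphi(v)\,dv\Bigr]
=\int_0^\infty\varphi(v)\,e^{-v/\alpha}\,dv=\alpha\,\E[\varphi(\tau_t)].
\]
We apply this conditionally on $\cF_{t-1}$, with
$\varphi(v)=\mu(f_{S_{t-1},\sigma_{t-1}+v})$, and get
\begin{equation}\label{eq:clock}
\E\bigl[F(S_{t-1},\sigma_t)-F(S_{t-1},\sigma_{t-1})\bigr]
=-\alpha\,\E[\mu(G_t)].
\end{equation}

\emph{Step 2: coverage pays for the new point.}
The map $w\mapsto F(S+w\delta_y,u)$ is convex and increases by at most
$f_{S,u}(y)$ between $w=0$ and $w=1$. Therefore
$F(S+w\delta_y,u)-F(S,u)\leq wf_{S,u}(y)$ for all $w\in[0,1]$, and
\begin{equation}\label{eq:point}
\E\bigl[F(S_t,\sigma_t)-F(S_{t-1},\sigma_t)\bigr]
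\leq\E\bigl[w_t\ind_{y_t\in G_t}\bigr].
\end{equation}

\emph{Step 3: telescoping.}
We sum \eqref{eq:clock} and \eqref{eq:point} over $t$. The initial value is
$F(0,0)=\E[\Phi(N)]$. Since adding points does not decrease $\Phi$, the final
value satisfies $F(S_T,\sigma_T)\geq\Phi(S_T)-(\sigma_T-n)_+$. Finally,
$\sigma_T$ has mean $n$ and variance $\alpha^2T\leq n$, so that
$\E[(\sigma_T-n)_+]\leq\sqrt n/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:upper}}

We write $e_t=\ind_{y_t\notin A_t}$, $g_t=g(K_{t-1})$ and
$\psi_t=\psi(K_{t-1})$.

\emph{Part (i).} The claim is that $K_t\geq0$. If $K_{t-1}\leq1$, then $A_t=\Y$
and the credit increases. Otherwise, $K_t\geq K_{t-1}-1\geq0$.

\emph{Part (ii).} By (i),
$\sum_t(\alpha-e_t)^2=\alpha^2T+(1-2\alpha)\sum_te_t\leq n$.
The function $\Psi(x)=\int_0^x\psi$ is at most $1+\frac32\sqrt n$, and $\psi$ is
$n^{-1/2}$--Lipschitz. Hence
\begin{equation}\label{eq:credit}
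\sum_{t=1}^T\psi_t(\alpha-e_t)
\leq\sum_{t=1}^T\Bigl(\Psi(K_t)-\Psi(K_{t-1})
+\frac{(\alpha-e_t)^2}{2\sqrt n}\Bigr)\leq1+2\sqrt n\leq3\sqrt n.
\end{equation}
Consider the Lagrangian
$\Lambda_t(A)=\alpha\mu(A)+\psi_t(\ind_{y_t\notin A}-\alpha)$.
We have $\Lambda_t(\Y)=\alpha(1-\psi_t)$ and $(1-g_t)(1-\psi_t)=0$. So the
safeguard contributes nothing:
\[
\E[\Lambda_t(A_t)]=\E[g_t\Lambda_t(G_t)]
\leq\E\bigl[\alpha\mu(G_t)-w_t\ind_{y_t\in G_t}+(1-\alpha)w_t\bigr].
\]
By \eqref{eq:credit}, $n\Vol\leq\sum_t\Lambda_t(A_t)+3\sqrt n$.
Lemmas~\ref{lm:playout} and~\ref{lm:mono} then give
\[
n\,\E[\Vol]\leq\E\Bigl[(1-\alpha)\sum_{t=1}^Tw_t-\Phi(S_T)\Bigr]
+3n\dev(\lceil n\rceil)+4\sqrt n.
\]
The quantity inside the last expectation equals
$\inf_C\{n\mu(C)+\sum_tw_t(\ind_{y_t\notin C}-\alpha)\}$, which proves (ii).

\emph{Part (iii).} By (ii), for every deterministic $h\in\cH$,
\begin{equation}\label{eq:h}
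\E[\Vol]\leq\mu(h)+\frac1n\sum_{t=1}^T
\E\bigl[w_t\bigl(1-\alpha-h(y_t)\bigr)\bigr]+4\,r(n).
\end{equation}
Let $w'_t=(g\psi)(K_{t-k})$, where $K_s=0$ for $s<0$. This weight is
$\cF_{t-k}$--measurable. The function $g\psi$ is a tent with slopes
$\pm n^{-1/2}$, and $\sum_t|K_t-K_{t-1}|\leq2n$ by (i). Therefore
$\sum_t|w_t-w'_t|\leq2(k-1)\sqrt n$. Conditioning on $\cF_{t-k}$, we bound the
sum in \eqref{eq:h} by
\[
2(k-1)\sqrt n+\eta T+\sum_{t=1}^T\E\bigl[w'_t\bigl(1-\alpha-q_t(h)\bigr)\bigr]
=2(k-1)\sqrt n+\eta T+W\bigl(1-\alpha-\overline q(h)\bigr),
\]
where $W=\sum_t\E[w'_t]$ and $\overline q=\sum_t\E[w'_tq_t]/W$.
(If $W=0$, let $\overline q$ be any element of $Q$.) The distribution
$\overline q$ is deterministic and does not depend on $h$. It belongs to $Q$ by
stability under mixtures. We conclude by taking the infimum over the $h\in\cH$
such that $\overline q(h)\geq1-\alpha$. \qed

\subsection{Proofs of Corollary~\ref{cor:as} and Proposition~\ref{prop:proper}}

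\begin{proof}[Proof of Corollary~\ref{cor:as}]
The proof of (i) does not use $n\geq1$, so (i) holds within every block. Let
$\eta_t$ be the total variation distance at round $t$, and let $X_j$ be the sum
of $\mu(A_t)-\eta_t/\alpha$ over block $j$. Let $\mathcal G_j$ be the
$\sigma$--field at the start of this block. We apply
Theorem~\ref{th:upper}(iii), with $k=1$, conditionally on each event of
$\mathcal G_j$ of positive probability. This gives
$\E[X_j\mid\mathcal G_j]\leq j\bigl(\ell_\alpha(Q)+4\,r(\alpha j)\bigr)$ for
$j\geq1/\alpha$.

Since $|X_j|\leq j/\alpha$, the series
$\sum_j(X_j-\E[X_j\mid\mathcal G_j])/j^2$ is a martingale bounded in $L^2$, and
converges almost surely. By Kronecker's lemma,
$\sum_{j\leq J}(X_j-\E[X_j\mid\mathcal G_j])=o(J^2)$. The first $J$ blocks
contain $J(J+1)/2$ rounds, an incomplete block is negligible, and
$r(\alpha j)\to0$. The claim follows.
\end{proof}

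\begin{proof}[Proof of Proposition~\ref{prop:proper}]
Take $\Y=[0,1]^2$ with the Lebesgue measure. Let $\cC$ consist of $\Y$ and of
the null sets $C_\theta=([0,\theta]\times\{0\})\cup((\theta,1]\times\{1\})$, for
rational $\theta\in(0,1)$. This class has at most $m+2$ traces on $m$ points, so
it is a VC class.

Draw $\theta$ uniformly among the midpoints of the dyadic intervals of length
$2^{-T}$. Let $x_t$ be the midpoint of the dyadic interval of length $2^{-t+1}$
that contains $\theta$. Let $y_t$ be the point of $C_\theta$ with abscissa
$x_t$. For each $\theta$, this opponent is restricted to the distributions
supported on $C_\theta$, a world with target volume $0$. Given the past, $y_t$
is uniform on $\{(x_t,0),(x_t,1)\}$, and each set of $\cC\setminus\{\Y\}$ misses
it with probability $1/2$. By validity, the expected number of rounds with
$A_t\neq\Y$ is at most $2\alpha T$. So $\E[\Vol]\geq1-2\alpha$ for some
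$\theta$.
\end{proof}

\section{Proof of Theorem~\ref{th:lower-online}}
\label{app:online}

\begin{fact}\label{fact:bin}
If $M$ is binomial with variance $s^2\geq3/4$, then
$\E[(M-\E[M])_+]\geq s/5$.
\end{fact}

Indeed, $X=M-\E[M]$ satisfies $\E[X^4]\leq3s^4+s^2\leq5s^4$. H\"older's
inequality then gives $2\,\E[X_+]=\E|X|\geq s^3/\E[X^4]^{1/2}\geq s/\sqrt5$.

\medskip
Fix a valid strategy, and let $R$ be its worst-case excess volume.

\emph{Step 1: the term $n^{-1/2}$.}
Let the outcomes be i.i.d.\ with distribution $q=(1-\alpha)\delta_o+\alpha\mu$,
for which $\ell_\alpha(q)=0$. The number $M$ of outcomes different from $o$ is
binomial, with mean $n$ and variance at least $3n/4$. By validity, at least
$(M-n)_+$ of these outcomes are covered. The expected number of them that are
covered is $n\,\E[\Vol]$. By Fact~\ref{fact:bin},
\begin{equation}\label{eq:sqrt}
R\geq\frac1{6\sqrt n}\,.
\end{equation}

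\emph{Step 2: a random world.}
Let $m=8\lceil n\rceil$ and $\eps>0$. Almost surely, no $Z_i$ equals $o$. Let
$C^\star$ be the first set, in some enumeration of $\cC$, for which
$P_m(C)-\mu(C)$ is within $\eps$ of its supremum. Define
\[
h=\frac12\,\ind_{C^\star}+\frac{1-P_m(C^\star)}2\,\ind_{\Y}
+\frac{P_m(C^\star)}2\,\ind_{\{o\}}\in\cH.
\]
Then $h$ is a function of $P_m$, with $h(o)=1$, $P_m(h)=1/2$, and
$\E[\mu(h)]\leq(1-\dev(m)+\eps)/2$. The world $Q_h=\{q:q(h)\geq1-\alpha\}$
satisfies $\ell_\alpha(Q_h)\leq\mu(h)$.

For $0\leq j\leq m/2$, let $x_j$ be the average of $1-h(Z_i)$ over $j<i\leq m$.
The opponent reveals $Z_1,Z_2,\ldots$ in this order. If $j$ points were revealed
before round $t$, it draws a Bernoulli variable $\xi_t$ with parameter
\[
\rho_t=\frac{\alpha}{\max\{x_j,1/2\}}\quad\text{if }j<m/2,
\qquad\qquad\rho_t=\alpha\quad\text{otherwise}.
\]
It plays $y_t=Z_{j+1}$ if $\xi_t=1$, and $y_t=o$ if $\xi_t=0$. Conditionally on
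$P_m$, the first $m$ points are drawn without replacement. So the conditional
mean of $1-h(y_t)$ given $P_m$ and the past rounds is $\rho_tx_j\leq\alpha$ in
the first case, and is at most $\alpha$ in the second. For each value of $P_m$,
the opponent is therefore $Q_h$--restricted. Averaging over $P_m$,
\begin{equation}\label{eq:small}
\E[\Vol]\leq\frac{1-\dev(m)+\eps}2+R.
\end{equation}

\emph{Step 3: the data are close to pure noise.}
Let $\P$ be the joint distribution of the $Z_i$, of the learner's random seeds,
and of the $\xi_t$. Let $\P_0$ be the one obtained by replacing every $\rho_t$
with $2\alpha$. By the chain rule and the $\chi^2$ bound on the
Kullback--Leibler divergence,
\[
\KL(\P,\P_0)\leq\sum_{t=1}^T\frac{\E[(\rho_t-2\alpha)^2]}{2\alpha(1-2\alpha)}
\leq\frac1\alpha\sum_{t=1}^T\E[(\rho_t-2\alpha)^2].
\]
When $j<m/2$, we have $|\rho_t-2\alpha|\leq4\alpha|x_j-1/2|$. Given $P_m$, the
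sequence $(x_j)$ is a martingale starting from $1/2$. The values $h(Z_i)$ lie in
an interval of length $1/2$, and $x_{m/2}$ averages $m/2$ draws without
replacement, so its variance is at most $1/(8m)$. Doob's inequality gives
$\E[\max_j(x_j-1/2)^2]\leq1/(2m)$. These rounds contribute at most $8n/m\leq1$
to the divergence.

Since $\rho_t\leq2\alpha$, the number of revealed points is dominated by a
binomial variable with mean $2n$. By Chebyshev's inequality, it reaches
$m/2\geq4n$ with probability at most $1/(2n)$. The other rounds thus contribute
at most $\alpha T/(2n)=1/2$. Hence $\KL(\P,\P_0)\leq3/2$.

\emph{Step 4: noise cannot be covered cheaply.}
Let
\[
X=\sum_{t=1}^T\Bigl(2\alpha\bigl(1-\mu(A_t)\bigr)-\xi_t\ind_{y_t\notin A_t}\Bigr).
\]
Under $\P_0$, the outcomes are i.i.d.\ with distribution
$(1-2\alpha)\delta_o+2\alpha\mu$. Given the past rounds and $A_t$, the variable
$\xi_t\ind_{y_t\notin A_t}$ is then Bernoulli with parameter
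$2\alpha(1-\mu(A_t))$. A Bernoulli variable $\zeta$ with parameter $p$ satisfies
$\E[e^{\theta(p-\zeta)}]\leq e^{p\theta^2/2}$ for $\theta\geq0$. Therefore
$\E_0[e^{\theta X}]\leq e^{n\theta^2}$. The entropy inequality
$\theta\,\E[X]\leq\KL(\P,\P_0)+\log\E_0[e^{\theta X}]$, with $\theta=n^{-1/2}$,
yields $\E[X]\leq\frac52\sqrt n$.

By validity, $X\geq2n(1-\Vol)-n$. So $\E[\Vol]\geq\frac12-\frac5{4\sqrt n}$.
We compare with \eqref{eq:small} and let $\eps\to0$ to get
$\dev(m)\leq2R+\frac5{2\sqrt n}$. Lemma~\ref{lm:mono} gives
$\dev(\lceil n\rceil)\leq8\dev(m)$. Together with \eqref{eq:sqrt}, this shows
$r(n)\leq16R+21/\sqrt n\leq142R$. \qed

\section{Proof of Theorem~\ref{th:lower-batch}}
\label{app:batch}

Fix a valid batch procedure, with output $A$ and worst-case excess volume $b$.
We prove the two inequalities with $b$ in place of $B_T$. Let
$\cC'=\cC\setminus\{\Y\}$. The distance between two sets is the volume
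$\mu(C\triangle C')$ of their symmetric difference.

\subsection{A Preliminary Bound}

\begin{lemma}\label{lm:floor}
We have $n^{-1/2}\leq\kappa\,b\log n$.
\end{lemma}

\begin{proof}
Let $p=1+\log n$ and $\eps=1/(p\sqrt n)$. Consider
$q_0=(1-\alpha)\delta_o+\alpha\mu$ and
$q_1=(1-\alpha-\alpha\eps)\delta_o+\alpha(1+\eps)\mu$. Since
$\ell_\alpha(q_0)=0$, we have $\E_{q_0}[\mu(A)]\leq b$. Validity under $q_1$
gives $\E_{q_1}[\mu(A)]\geq\eps/(1+\eps)\geq\eps/2$. We use the inequality
$(1+x)^p\leq1+px+p^2x^2$, valid for $|px|\leq1$. It shows that the likelihood
ratio $\Gamma$ of the sample under $q_1$ with respect to $q_0$ satisfies
\[
\E_{q_0}[\Gamma^p]=\Bigl(\alpha(1+\eps)^p
+(1-\alpha)\bigl(1-\tfrac{\alpha\eps}{1-\alpha}\bigr)^p\Bigr)^T
\leq(1+2\alpha p^2\eps^2)^T\leq e^2.
\]
By H\"older's inequality and $\mu(A)\leq1$, we get
$\eps/2\leq e^{2/p}\,b^{1-1/p}$. Thus
$b\geq(\eps/2)\,(2e^2p\sqrt n)^{-1/\log n}$, and the last factor is bounded away
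from $0$ for $n\geq3$.
\end{proof}

Both claims of the theorem are trivial if $b>1/1000$, so we assume the contrary.
Let $J$ be the integer such that $s=2^{-J}\in[96b,192b)$. Then $s\leq1/4$, and
$J\leq\kappa\log n$ by Lemma~\ref{lm:floor}.

\subsection{There Are Few Well-Separated Sets}

This step is a local packing argument in the style of \citet{YB99}.

\begin{lemma}\label{lm:local}
Let $u\in[96b,1]$. If $M$ sets of $\cC'$ lie within distance $u$ of a given set
and have pairwise distances larger than $u/2$, then
$\log M\leq\kappa(1+nb^2/u)$.
\end{lemma}

\begin{proof}
The volumes of these sets lie in an interval of length $2u$. We may thus extract
$M'\geq M/192$ of them, $C_1,\ldots,C_{M'}$, with volumes in $[v,v+u/96]$ for
some $v\in[0,1/2]$. Let $\eps=96b/u\leq1$ and $\rho=\alpha/(1-v)\leq2\alpha$.
Let $q_i$ have density $\rho(1+\eps\ind_{C_i})$ with respect to $\mu$ outside
$o$. Its remaining mass, which is at least $1/4$, is put on $o$.

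Choose $\theta\in[0,1]$ with $\theta\mu(C_i)=(\mu(C_i)-v)/(1+\eps)$, and let
$h=(1-\theta)\ind_{C_i}+\theta\ind_{\{o\}}$. Then $q_i(1-h)=\rho(1-v)=\alpha$
and $\mu(h)\leq v+\eps u/96=v+b$. Hence $\E_{q_i}[\mu(A)]\leq v+2b$. Validity
implies
\[
\rho\,\E_{q_i}\bigl[1-\mu(A)+\eps\mu(C_i\setminus A)\bigr]\leq\alpha=\rho(1-v),
\]
so that $\E_{q_i}[\mu(C_i\setminus A)]\leq2b/\eps$. Consequently,
\[
\E_{q_i}[\mu(A\triangle C_i)]
=\E_{q_i}\bigl[\mu(A)-\mu(C_i)+2\mu(C_i\setminus A)\bigr]
\leq\frac{6b}\eps=\frac u{16}\,.
\]
By Markov's inequality, $\mu(A\triangle C_i)\leq u/4$ with probability at least
$3/4$. On this event, $A$ identifies $i$. Fano's inequality gives
$\frac34\log M'\leq T\max_{i,j}\KL(q_i,q_j)+\log2$. Finally, the $\chi^2$ bound
yields
\[
\KL(q_i,q_j)\leq\rho\,\eps^2\mu(C_i\triangle C_j)+4(\rho\eps u/96)^2
\leq5\alpha\eps^2u=5\cdot96^2\,\alpha b^2/u.\qedhere
\]
\end{proof}

For $0\leq j\leq J$, let $\cN_j$ be a maximal subfamily of $\cC'$ with pairwise
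distances larger than $2^{-j}$, and let $H_j=\log|\cN_j|$. Then $H_0=0$, and
every set of $\cC'$ is within distance $2^{-j}$ of $\cN_j$. Lemma~\ref{lm:local},
applied around each element of $\cN_j$, gives
$H_{j+1}\leq H_j+\kappa(1+nb^22^j)$ for $j<J$. Therefore
\begin{equation}\label{eq:entropy}
H_j\leq\kappa\,(j+nb^22^j)\quad\text{for }j\leq J,
\qquad\text{and in particular}\qquad H_J\leq\kappa\,(\log n+nb).
\end{equation}

\subsection{Small Differences Contain Few Points}

For each $C\in\cC'$, fix $\pi(C)\in\cN_J$ within distance $s$ of $C$. Define
\[
\Delta(m)=\E\Bigl[\max_{C\in\cC'}P_m\bigl(C\setminus\pi(C)\bigr)\Bigr].
\]

\begin{lemma}\label{lm:small}
For $m=\lceil n(1+\log(n+2))\rceil$, we have $\Delta(m)\leq56s+2(H_J+1)/m$.
\end{lemma}

\begin{proof}
\emph{Step 1: the procedure covers the overfitted points at a small cost.}
Given $Z=(Z_1,\ldots,Z_m)$, let $C^\star$ be the first set attaining the
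maximum. Let $D=\pi(C^\star)$ and $I=\{i\in[m]:Z_i\in C^\star\setminus D\}$, so
that $\E|I|=m\Delta(m)$. Set $\rho=\alpha/(1-\mu(D)+2s)\leq2\alpha$. Consider
the measure
\[
\rho\,(1+\ind_D)\cdot\mu+\frac{\alpha}{2m}\sum_{i\in I}\delta_{Z_i}.
\]
Its mass is at most $7\alpha/2\leq1$. We put the remaining mass on $o$ to get a
distribution $q$. We have
$q(\Y\setminus C^\star)\leq\rho\,(1-\mu(D)+2s)=\alpha$, so that
$\ell_\alpha(q)\leq\mu(C^\star)\leq\mu(D)+s$.

Run the procedure on a sample that is i.i.d.\ from $q$, conditionally on $Z$.
Let
\[
a=\mu(A\setminus D),\qquad c=\mu(D\setminus A),\qquad
x=\tfrac1m\bigl|\{i\in I:Z_i\notin A\}\bigr|.
\]
Efficiency gives $\E[a-c\mid Z]\leq s+b\leq2s$. Since $\alpha/(2\rho)\geq1/4$,
we have $q(\Y\setminus A)/\rho\geq1-\mu(D)-a+2c+x/4$. Validity thus gives
$\E[-a+2c+x/4\mid Z]\leq2s$. Adding the two bounds yields $\E[c+x/4]\leq4s$,
whence
\begin{equation}\label{eq:ax}
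\E[x]\leq16s\qquad\text{and}\qquad\E[a]\leq6s.
\end{equation}

\emph{Step 2: the sample has a short description.}
This is a compression argument, in the spirit of \citet{LW86}. We generate the
sample as follows. Each $t\in[T]$ is marked with probability $\alpha/2$ and
receives a uniform index $i_t\in[m]$. Let $\cM$ be the set of marked $t$, and
let $\cT=\{t\in\cM:i_t\in I\}$. Observation $t$ equals $Z_{i_t}$ if $t\in\cT$,
and equals $o$ if $t\in\cM\setminus\cT$. If $t\notin\cM$, it has density
$\rho(1+\ind_D)/(1-\alpha/2)$, with the remaining mass on $o$. This last
distribution depends only on $D$, so we draw in advance one such observation for
each $t$ and each element of $\cN_J$. Let $\omega$ collect the marks, the
indices, these advance draws and the randomness of the procedure. It is
independent of $Z$.

For $D'\in\cN_J$ and $\cT'\subseteq\cM$, let $A_{D',\cT'}$ be the output on the
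sample built with $(D',\cT')$ in place of $(D,\cT)$. Thus $A=A_{D,\cT}$. Each
$A_{D',\cT'}$ is a function of $\omega$ and $(Z_{i_t})_{t\in\cM}$. Given these
variables, the points $Z_i$ with $i\notin\{i_t:t\in\cM\}$ are i.i.d.\ from
$\mu$. Let $N_{D',\cT'}$ be the number of them that fall in
$A_{D',\cT'}\setminus D'$. This number is conditionally binomial, and $e-1\leq2$,
so the variable
\[
\exp\bigl(N_{D',\cT'}-2m\,\mu(A_{D',\cT'}\setminus D')\bigr)
\]
has conditional mean at most $1$. We sum these variables with the weights
$(|\cM|+1)^{-|\cT'|}$, whose total over all pairs is at most $e|\cN_J|$. Keeping
only the term $(D,\cT)$ and applying Jensen's inequality, we get
\begin{equation}\label{eq:compress}
\E[N_{D,\cT}]\leq2m\,\E[a]+\E\bigl[|\cT|\log(|\cM|+1)\bigr]+H_J+1.
\end{equation}

\emph{Step 3: counting.}
An index $i\in I$ equals $i_t$ for some $t\in\cT$, or is counted in $N_{D,\cT}$,
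or satisfies $Z_i\notin A$. Hence $|I|\leq|\cT|+N_{D,\cT}+mx$. By \eqref{eq:ax}
and \eqref{eq:compress},
\[
m\Delta(m)\leq28ms+H_J+1+\E\bigl[|\cT|\bigl(1+\log(|\cM|+1)\bigr)\bigr].
\]
We have $\E[|\cT|\mid Z,\cM]=|\cM|\,|I|/m$, and $\cM$ is independent of $Z$. Let
$M'$ be binomial with parameters $T-1$ and $\alpha/2$. By size-biasing, the last
expectation equals $\Delta(m)\,(n/2)\,\E[1+\log(M'+2)]$. By Jensen's inequality
and the choice of $m$, it is at most $m\Delta(m)/2$. The lemma follows.
\end{proof}

\subsection{Conclusion by Chaining}

We use the following standard bound.

\begin{lemma}\label{lm:chain}
Let $\cN_0,\ldots,\cN_J$ be finite families of sets, with $H_j=\log|\cN_j|$ and
$H_0=0$. Assume that each set of $\cN_j$, for $j\geq1$, is within distance
$3\cdot2^{-j}$ of a set of $\cN_{j-1}$. Then, for all $m\geq1$,
\[
\E\Bigl[\max_{D\in\cN_J}(P_m-\mu)(D)\Bigr]
\leq\kappa\sum_{j=1}^J\Bigl(\sqrt{2^{-j}H_j/m}+H_j/m\Bigr).
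\]
\end{lemma}

\begin{proof}
Link each set of $\cN_j$ to such a set of $\cN_{j-1}$, and write $\ind_D$ as a
telescoping sum. The term of level $0$ is centered. At level $j$, there are at
most $|\cN_j|$ increments $f$, with $|f|\leq1$ and $\mu(f^2)\leq3\cdot2^{-j}$.
The maximal form of Bernstein's inequality
\citep[Corollary~2.6 and Theorem~2.10]{BLM13} bounds $\E[\max_f(P_m-\mu)(f)]$ by
$\sqrt{6\cdot2^{-j}H_j/m}+H_j/m$.
\end{proof}

The set $\Y$ may be omitted from the definition of $\dev$, because
$\{o\}\in\cC'$. For $C\in\cC'$, we have
$(P_k-\mu)(C)\leq(P_k-\mu)(\pi(C))+P_k(C\setminus\pi(C))+s$. So, for all
$k\geq1$,
\begin{equation}\label{eq:split}
\dev(k)\leq\E\Bigl[\max_{D\in\cN_J}(P_k-\mu)(D)\Bigr]+\Delta(k)+s.
\end{equation}

Take first $k=\lceil n\rceil$. By Lemma~\ref{lm:chain} and \eqref{eq:entropy},
the first term is at most
\[
\kappa\sum_{j=1}^J\Bigl(\sqrt{j2^{-j}/n}+b+\frac jn+b^22^j\Bigr)
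\leq\kappa\bigl(n^{-1/2}+b\log n\bigr).
\]
The sequence $k\Delta(k)$ is non-decreasing, as adding a point cannot decrease a
count. With $m$ as in Lemma~\ref{lm:small}, we thus have
\[
\Delta(\lceil n\rceil)\leq\frac mn\,\Delta(m)
\leq\kappa\Bigl(b\log n+\frac{\log n}{n}\Bigr).
\]
Hence $r(n)\leq\kappa(n^{-1/2}+b\log n)$, and Lemma~\ref{lm:floor} gives
$r(n)\leq\kappa\,b\log n$. This is the first claim.

Take now $k=m$ in \eqref{eq:split}. By Hoeffding's maximal inequality, the first
term is at most $\sqrt{H_J/(2m)}$. Since $m\geq n\log n$, \eqref{eq:entropy}
gives $(H_J+1)/m\leq\kappa(b+1/n)$. With Lemma~\ref{lm:small}, we obtain
$\dev(m)\leq\kappa(\sqrt b+n^{-1/2})$. The second claim follows because $\dev$
is non-increasing. \qed

\section{Proof of Corollary~\ref{cor:sharp}}
\label{app:examples}

Both classes satisfy Assumption~\ref{ass}, so it suffices to find the order of
$\dev(m)+m^{-1/2}$. These orders are known in empirical process theory; see
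\citet{H21} for the non-Donsker case. We recall the arguments.

(a) The VC dimension is $O(k)$, which gives the upper bound. For the lower
bound, cut $\Y_0$ into $k$ intervals of volume $1/(2k)$, and keep those on which
$P_m$ exceeds $\mu$. Each count has variance at least $m/(4k)\geq3/4$, so
Fact~\ref{fact:bin} gives $\dev(m)\geq\sqrt{k/m}/10$.

(b) Constants now depend on $p$. By \citet{B76}, the convex subsets of a cube
have an $\eps$--net in Hausdorff distance whose cardinality has logarithm
$O(\eps^{-(p-1)/2})$. Replace each element of such a net, for $\eps$ of order
$2^{-j}$, by its $\eps$--neighborhood. This gives families $\cN_j$ with
$H_j=O(2^{j(p-1)/2})$, such that each $C\in\cC'$ is contained in some
$D\in\cN_j$ with $\mu(D\setminus C)\leq2^{-j}$. We discard the unused sets and
take $\cN_0=\{\Y\}$. Lemma~\ref{lm:chain} then applies, and
\[
\dev(m)=O\Bigl(2^{-J}+\sum_{j=1}^J
\bigl(2^{j(p-3)/4}m^{-1/2}+2^{j(p-1)/2}m^{-1}\bigr)\Bigr).
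\]
Taking $2^J$ of order $m^{2/(p+1)}$ gives the upper bounds.

For $p=2$, the lower bound is the term $m^{-1/2}$. For $p\geq4$ and large $m$,
the ball inscribed in $\Y_0$ has a number of order $m^{(p-1)/(p+1)}$ of disjoint
caps of volume $1/m$. Each of them contains no sample point with probability at
least $1/4$. Cutting off the empty caps leaves a convex set containing $o$, on
which the expectation of $P_m-\mu$ is of order $m^{-2/(p+1)}$. \qed

\end{document}
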